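\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,theorem,cite}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theorembodyfont{\rmfamily}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Nonoverlapping words minimize the lower tail probabilities of rare word counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(N\) count the occurrences of a finite set of possibly overlapping words, of length at most \(m\), in a string of i.i.d.~letters.
Let \(Q\) be the distribution function given by the explicit formula for nonoverlapping words with the same lengths and probabilities.
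We prove that if \(m\) times the total probability of the words is below an absolute constant, then
\(P(N\le k)\ge\min\{Q(k),1/8\}\) for every sample size and every \(k\).
The inequality has no error term, and it is false with \(0.29\) in place of \(1/8\).
When \(Q(k)\le1/8\), we characterize equality and bound \(P(N\le k)/Q(k)\) from above in terms of the expected number of overlaps.
The same results hold for events with a strong dependency graph under a polynomial local lemma condition.
Under that condition they extend Shearer's extremal theorem from \(k=0\) to the whole lower tail up to level \(1/8\).

\noindent Mathematics Subject Classification: 60C05, 60E15, 05D40, 62E15
\end{abstract}

\section{Introduction}
We study the probability that a set of words occurs at most \(k\) times in an i.i.d.~string.
This is the \(p\)-value for under-representation in tests of randomness and in DNA analysis.
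For nonoverlapping words it has an explicit formula, which is the starting point of Takahashi's treatment of runs (Theorem 2.1 in \cite{takahashi}).
If the string has length \(n\), and the words have length \(m\) and total probability \(\beta\), the formula reads
\begin{equation}\label{Qintro}
Q(k)=1+\sum_{k<j\le n/m}(-1)^{j-k}\binom{j-1}{k}\binom{n-(m-1)j}{j}\beta^j .
\end{equation}
For overlapping words the distribution depends on how the words overlap.
We ask what (\ref{Qintro}) says about them. The following results are known.\\
(i) For each given set of words, the distribution can be computed from a generating function or an imbedded Markov chain \cite{Fu94,Nuel,Regnier}.\\
(ii) Poisson and compound Poisson approximations hold with additive errors \cite{AGG,BCL,Reinert}, and there are exponential upper bounds for the lower tail \cite{Janson}.\\
(iii) For uniform letters, a nonoverlapping word is the least likely to be absent among all words of its length (Section 7 in \cite{Guibas}, see also \cite{CMRW}).\\
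(iv) Among events with a given dependency graph and given probabilities in the region of the local lemma, the probability that none occurs is least when adjacent events are disjoint \cite{Shearer,ScottSokal}; see \cite{Temmel} for point processes.

The exact comparisons (iii) and (iv) concern \(k=0\). We know of no earlier extension of them to \(P(N\le k)\) with \(k\ge1\).
Such an extension cannot hold for all \(k\), because the distributions being compared have the same mean.

In this paper we prove the extension at every level up to \(1/8\), provided that the words are rare.
Let \(N\) be the count of an arbitrary set of words of length \(m\), and let \(\Delta\) be the expected number of overlapping pairs of occurrences.
There are absolute constants \(\delta_0,C>0\) such that, if \(m\beta\le\delta_0\) and \(Q(k)\le1/8\), then
\[
Q(k)\ \le\ P(N\le k)\ \le\ Q(k)\exp\bigl(C\Delta(1-k/EN)^2\bigr).
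\]
There is no restriction on the sample size, the alphabet, the number of words, or their overlaps.
In this range (\ref{Qintro}) is therefore the exact minimum over all sets of words and all i.i.d.~sources with the given \(m\) and \(\beta\).
We obtain this from a theorem on dependency graphs, which extends (iv) under a smallness condition.

The paper is organized as follows.
In Section~\ref{secgf} we compare the generating functions with and without overlaps.
The main point is Theorem~\ref{thH}, whose error is small relative to the effect of the overlaps, however small that effect is.
Section~\ref{seccp} treats compound Poisson variables.
The main theorem is proved in Section~\ref{secmain} and applied to words in Section~\ref{secwords}.

\section{Generating functions of locally dependent counts}\label{secgf}
Let \(G\) be a graph on a finite set \(V\).
For \(B\subseteq V\), let \(\Gamma(B)\) consist of \(B\) and its neighbors, and let \(\Gamma^2(B)=\Gamma(\Gamma(B))\).
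We write \(S-v\) for \(S\setminus\{v\}\).
Let \(X_v\), \(v\in V\), be \(\{0,1\}\)-valued random variables.
We assume that \(G\) is a {\it strong dependency graph}, i.e., the families \(X_A\) and \(X_B\) are independent whenever \(A\cap\Gamma(B)=\emptyset\). Put
\[
p_v=EX_v,\quad p(S)=\sum_{v\in S}p_v,\quad N_S=\sum_{v\in S}X_v,\quad
\Delta=\sum_{\{u,v\}\text{ edge of }G}EX_uX_v ,
\]
and assume that \(\lambda:=p(V)>0\). Let
\[
F_S(z)=Ez^{N_S},\qquad Z_S(z)=\sum_{I\subseteq S}\prod_{v\in I}p_v(z-1),
\]
where \(I\) runs over the sets that contain no edge. We omit the subscript \(S\) when \(S=V\).

\begin{definition}
A \((d,\delta)\)-partition is a partition of \(V\) into blocks \(B_j\) such that \(p(B_j)\le\delta\) and \(\Gamma(B_j)\) meets at most \(d\) blocks, for every \(j\).
The union of the blocks that meet \(\Gamma(B_j)\) is denoted by \(U_j\).
\end{definition}
For example, if all degrees are less than \(d\) and all \(p_v\le\delta\), the singletons form such a partition.

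In Sections~\ref{secgf} and \ref{secmain} we fix a \((d,\delta)\)-partition and assume that
\[\eps:=d^6\delta\]
is smaller than a suitable absolute constant. In particular \(p(\Gamma^2(v))\le\eps\).
Unless stated otherwise, \(C\) and \(c\) are positive absolute constants that may change from line to line, and the constants in \(O(\cdot)\) and \(\asymp\) are absolute.
Logarithms of generating functions are taken to vanish at \(z=1\).

\begin{lemma}\label{lemZ}
Let \(|z|\le2\). Then \(Z_S(z)\ne0\) for all \(S\), \(|Z_S/Z_{S-v}-1|\le2p_v|1-z|\) for \(v\in S\), and
\begin{equation}\label{logZ}
\log Z(z)=\lambda(z-1)+O(\eps\lambda|1-z|^2).
\end{equation}
\end{lemma}
Proof)
We have
\begin{equation}\label{recZ}
Z_S=Z_{S-v}-(1-z)p_vZ_{S\setminus\Gamma(v)}.
\end{equation}
Use induction on \(|S|\). Removing the neighbors of \(v\) one at a time gives \(Z_{S\setminus\Gamma(v)}/Z_{S-v}=1+O(\eps|1-z|)\).
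Hence \(Z_S/Z_{S-v}=1+(z-1)p_v+O(\eps p_v|1-z|^2)\), which completes the induction.
Adding the logarithms of these ratios gives (\ref{logZ}).
\qed

\medskip
In particular \(Z_S>0\) on \([0,1]\), so {\it Shearer's measure} exists \cite{Shearer,ScottSokal}.
It is the law of the family \(X^*\) whose support is a given edgeless set \(I\) with probability \(Z_{V\setminus\Gamma(I)}(0)\prod_{v\in I}p_v\).
By inclusion--exclusion, \(E\prod_{v\in I}X_v^*\) is \(\prod_{v\in I}p_v\) if \(I\) is edgeless and is zero otherwise.
Thus \(X^*\) has the same marginals and the same strong dependency graph as \(X\), and \(N^*=\sum_vX_v^*\) has generating function \(Z\). Let
\[Q(k):=P(N^*\le k).\]

The induction in the next proof is a form of the 2-tree expansion of \cite{LWYZZ}; 2-trees go back to \cite{Alon}.
A related factorization for \(m\)-dependent sums is in \cite{Heinrich}. The parameters \(\nu_j\) are those of \cite{BCL}.

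\begin{lemma}\label{lemF}
Let \(|z|\le1\) and \(S\subseteq V\).\\
1. \(F_S(z)\ne0\), and \(|F_S/F_{S-v}-1|\le2p_v|1-z|\) for \(v\in S\).\\
2. If \(\xi\) is a complex function of \(X_B\) and \(p(\Gamma^2(B))\le1\), then
\[
\frac{E(\xi z^{N_S})}{F_S(z)}=E(\xi z^{N_{S\cap\Gamma(B)}})+O\bigl(p(\Gamma^2(B))\,|1-z|\,E|\xi|\bigr).
\]
3. Let \(\nu_j=j^{-1}\sum_vP(X_v=1,\,N_{\Gamma(v)}=j)\) for \(j\ge1\). Then \(\sum_jj\nu_j=\lambda\) and
\begin{equation}\label{logF}
\log F(z)=\sum_j\nu_j(z^j-1)+O(\eps\lambda|1-z|^2).
\end{equation}
\end{lemma}
Proof)
Let \(L=(S\cap\Gamma^2(B))\setminus\Gamma(B)\). By induction on \(|S|\) we prove part 1 together with
\begin{equation}\label{aux}
|E(\xi z^{N_S})|\le E|\xi|\;|F_{S\setminus\Gamma(B)}|\,e^{8p(L)}
\end{equation}
for all \(B\) and all functions \(\xi\) of \(X_B\).
Once part 1 is known for all subsets of a set \(S'\), we have
\begin{equation}\label{ratio}
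|\log F_{S'}-\log F_T|\le\tfrac52|1-z|\,p(S'\setminus T)\le5p(S'\setminus T)\quad\text{for }T\subseteq S'.
\end{equation}
Now \(F_S-F_{S-v}=(z-1)E(X_vz^{N_{S-v}})\).
By (\ref{aux}) and (\ref{ratio}) for \(S-v\), its modulus is at most \(|1-z|p_ve^{13\eps}|F_{S-v}|\). This gives part 1 for \(S\).

If \(L\) is empty, then \(X_{\Gamma(B)}\) and \(X_{S\setminus\Gamma(B)}\) are independent, and (\ref{aux}) follows.
Otherwise choose \(u\in L\) and write
\begin{equation}\label{split}
E(\xi z^{N_S})=E(\xi z^{N_{S-u}})+(z-1)E(\xi X_uz^{N_{S-u}}).
\end{equation}
Since \(u\notin\Gamma(B)\), we have \(E|\xi X_u|=p_uE|\xi|\).
Apply (\ref{aux}) for \(S-u\), with \(B\) in the first term and \(B\cup\{u\}\) in the second, and then apply (\ref{ratio}).
We obtain the right-hand side of (\ref{aux}) multiplied by \(e^{-3p_u}+2p_ue^{13\eps}\), which is at most 1. This completes the induction.

For part 2, use (\ref{split}) to remove the vertices of \(L\) one at a time.
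By (\ref{aux}) and (\ref{ratio}), the term produced by \(u\) is \(O(|1-z|p_uE|\xi||F_S|)\).
What remains is \(E(\xi z^{N_{S\cap\Gamma(B)}})F_{S\setminus\Gamma^2(B)}\), and (\ref{ratio}) compares the last factor with \(F_S\).

Finally \(F'(z)=\sum_vE(X_vz^{N_{V-v}})\). Parts 1 and 2 with \(B=\{v\}\) give
\(F'/F=\sum_jj\nu_jz^{j-1}+O(\eps\lambda|1-z|)\). Integration from 1 to \(z\) proves part 3.
\qed

\medskip
We measure the effect of overlaps by
\[H_S(z):=\log F_S(z)-\log Z_S(z),\qquad |z|\le1 .\]
For \(v\in S\), put \(T=S\setminus\Gamma(v)\) and
\[
J_{S,v}(z)=E\bigl[X_v(1-z^{N_{(S-v)\cap\Gamma(v)}})z^{N_T}\bigr].
\]
Then \(F_S=F_{S-v}-(1-z)p_vF_T+(1-z)J_{S,v}\). Together with (\ref{recZ}), this gives
\begin{equation}\label{key}
\frac{F_S}{F_{S-v}}-\frac{Z_S}{Z_{S-v}}
=(1-z)p_v\frac{Z_T}{Z_{S-v}}\bigl(1-e^{H_T-H_{S-v}}\bigr)+(1-z)\frac{J_{S,v}}{F_{S-v}}.
\end{equation}
The following lemma is the induction of \cite{Shearer,ScottSokal} with its remainder retained.

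\begin{lemma}\label{lemmono}
For \(0\le\theta\le1\) and \(v\in S\),
\[H_S(\theta)-H_{S-v}(\theta)\ge(1-\theta)J_{S,v}(\theta)\ge0 .\]
Moreover \(H\) is nonincreasing on \([0,1]\).
\end{lemma}
Proof)
By induction \(H_T(\theta)\le H_{S-v}(\theta)\), so the right-hand side of (\ref{key}) is at least \((1-\theta)J_{S,v}(\theta)\).
Both ratios on the left lie in \((0,1]\), where the logarithm has derivative at least 1. This proves the first assertion.

Let \(\theta<\theta'\le1\), and let \(R\) contain each vertex independently with probability \((1-\theta')/(1-\theta)\).
Averaging over \(R\), we get
\(F(\theta')=EF_R(\theta)\le e^{H(\theta)}EZ_R(\theta)=e^{H(\theta)}Z(\theta')\).
\qed

\begin{theorem}\label{thH}
There is a polynomial \(D(z)=\sum_iD_iz^i\), with \(D_i\ge0\) and \(D(1)=\Delta\), such that the following hold
for all \(0\le\theta<1\), \(r=1-\theta\), and \(|z|\le1-r/2\).\\
1. \(H(\theta)/2\le r^2D(\theta)\le2H(\theta)\) and \(r^2D(1-r/2)\le8H(\theta)\).\\
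2. \(|H(z)|\le CH(\theta)|1-z|^2/r^2\) and \(|H(z)-(1-z)^2D(z)|\le C\eps H(\theta)|1-z|^2/r^2\).\\
3. \(|H'(\theta)|\le CH(\theta)/r\), \(|H''(\theta)|\le CH(\theta)/r^2\), and
\[|H(z)-H(\theta)-H'(\theta)(z-\theta)|\le CH(\theta)|z-\theta|^2/r^2 .\]
In particular \(F=Z\) if \(\Delta=0\), and \(0<H(\theta)\le2\Delta r^2\) if \(\Delta>0\).
\end{theorem}
Proof)
Fix \(0\le\rho<1\) and \(|z|\le\rho\), and let \(\kappa=|1-z|^2/(1-\rho)^2\).
Let \(M_j\) be the maximum of \(|H_S(z)-H_{S'}(z)|\) over all \(S'\subseteq S\subseteq V\) with \(S\setminus S'\subseteq B_j\).

Let \(v\in S\cap B_j\). Then \(J_{S,v}(z)=E(\xi z^{N_{S\setminus U_j}})\), where
\[\xi=X_v(1-z^{N_{(S-v)\cap\Gamma(v)}})z^{N_{T\cap U_j}}\]
is a function of \(X_{U_j}\).
Since \(|1-z^i|\le|1-z|(1-\rho^i)/(1-\rho)\), Lemma~\ref{lemmono} gives
\[
|1-z|\,E|\xi|\le\kappa(1-\rho)J_{S\cap U_j,v}(\rho)\le\kappa g_{S,v},
\]
where \(g_{S,v}:=H_{S\cap U_j}(\rho)-H_{(S-v)\cap U_j}(\rho)\).

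We estimate the three parts of (\ref{key}).
The left-hand side is \((1+O(\delta))(H_S-H_{S-v})\), because both ratios are \(1+O(\delta)\).
In the first term on the right, \(|H_T-H_{S-v}|\) is \(O(\eps)\) and is also at most \(\sum_{i:B_i\subseteq U_j}M_i\).
For the last term we use Lemma~\ref{lemF} with \(B=U_j\), noting that \(p(\Gamma^2(U_j))\le d^3\delta\) and \(F_{S\setminus U_j}/F_{S-v}=1+O(d\delta)\). Therefore
\begin{equation}\label{incr}
H_S(z)-H_{S-v}(z)=(1-z)J_{S\cap\Gamma(U_j),v}(z)+O\Bigl(d^3\delta\kappa g_{S,v}+p_v\sum_{i:B_i\subseteq U_j}M_i\Bigr),
\end{equation}
and the main term has modulus at most \(\kappa g_{S,v}\).

When vertices of \(B_j\) are removed one after another, the numbers \(g_{S,v}\) telescope, and their sum is at most \(H_{U_j}(\rho)\). Hence
\[M_j\le2\kappa H_{U_j}(\rho)+C\delta\sum_{i:B_i\subseteq U_j}M_i .\]
Each block lies in at most \(d\) of the sets \(U_j\). Summing over \(j\), we get \(\sum_jM_j\le4\kappa\sum_jH_{U_j}(\rho)\).

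The set \(\Gamma(U_j)\) meets \(U_i\) for at most \(d^3\) indices \(i\), including \(i=j\).
So we can color the indices with \(d^3\) colors in such a way that the sets \(U_j\) of one color are disjoint and joined by no edge.
Both \(F\) and \(Z\) factorize over such sets.
By Lemma~\ref{lemmono}, the sum of \(H_{U_j}(\rho)\) over one color is at most \(H(\rho)\). Thus
\[\sum_jH_{U_j}(\rho)\le d^3H(\rho),\qquad \sum_jM_j\le4\kappa d^3H(\rho).\]

Now remove all vertices of \(V\), block by block, in a fixed order.
Let \(S_v\) be the set present just before \(v\) is removed, and define
\[D(z)=\sum_j\sum_{v\in B_j}\frac{J_{S_v\cap\Gamma(U_j),v}(z)}{1-z}.\]
This polynomial has nonnegative coefficients and does not depend on \(\rho\).
Each edge is counted once in \(D(1)\), so \(D(1)=\Delta\). Summing (\ref{incr}) gives
\begin{equation}\label{HD}
H(z)=(1-z)^2D(z)+O(\eps\kappa H(\rho)).
\end{equation}

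Taking \(z=\rho=\theta\) gives the first assertion of part 1. The second follows from the first at \(1-r/2\), since \(H(1-r/2)\le H(\theta)\).
Part 2 follows from (\ref{HD}) with \(\rho=1-r/2\) and from \(|D(z)|\le D(\rho)\).
Cauchy's estimates on \(|z-\theta|\le r/2\) give the derivative bounds in part 3, and the last inequality for \(|z-\theta|\le r/4\).
For \(|z-\theta|>r/4\), each of its three terms obeys the bound separately.
The final statement follows from part 1.
\qed

\section{Distributions of compound Poisson variables}\label{seccp}
Let \(\psi_\lambda\) and \(\Psi_\lambda\) be the probability function and the distribution function of the Poisson law with mean \(\lambda\).
We use the standard bounds
\begin{align}
&\psi_\lambda(i)\le\lambda^{-1/2},\qquad|\psi_\lambda(i)-\psi_\lambda(i-1)|\le C/\lambda,\label{P1}\\
&\psi_\lambda(i)\ge c(A)\lambda^{-1/2}\quad\text{if }\lambda\ge1,\ i\ge0,\ |i-\lambda|\le A\sqrt\lambda .\label{P2}
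\end{align}
We also use Gr\"unbaum's inequality: a real random variable with a log-concave density exceeds its mean with probability at least \(1/e\) (Lemma 5.4 in \cite{LV}).
For a gamma variable it gives \(\Psi_\lambda(\lfloor\lambda\rfloor)\ge1/e\). By (\ref{P1}), for integers \(k\ge0\),
\begin{equation}\label{P3}
\Psi_\lambda(k)\le0.13\quad\Longrightarrow\quad\lambda\ge2\ \text{ and }\ \lambda-k\ge\sqrt\lambda/5 .
\end{equation}

In this section \(Y\) has generating function \(\exp\sum_{j\ge1}\nu_j(z^j-1)\).
The parameters \(\nu_j\ge0\) are arbitrary, finitely many of them are nonzero, and \(\lambda=\sum_jj\nu_j>0\).

For a finite sequence \(a\) of positive integers, let \(\Sigma_a=\sum_ia_i\zeta_i\), where the \(\zeta_i\) are independent exponential variables with mean 1.
For \(t>0\) let \(K_a(t)=P(\Sigma_a\le t)\) and \(f_a=K_a'\). For the empty sequence these are 1 and 0.
For a nonempty sequence, \(f_a\) is a log-concave density that is positive on \((0,\infty)\).
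Conditioning on \(\Sigma_a\) gives
\begin{equation}\label{transfer}
K_a-K_{(a,y)}=yf_{(a,y)} .
\end{equation}

The next lemma is a Poisson form of a statement conjectured by Gaffke \cite{Gaffke}; see also \cite{FayFeuer}.
The idea of inserting one weight into a chain comes from the proof of that conjecture by Vlassis and Thomas \cite{VT}.
We claim no novelty for the lemma, and we give a complete proof of the form that we need.

\begin{lemma}\label{lemchain}
For every integer \(k\ge0\), \(P(Y\le k)\ge\min_aP(\Sigma_a>\lambda)\), where \(a\) runs over the sequences of positive integers with sum \(k+1\).
\end{lemma}
Proof)
Let \(Y_t\) be the compound Poisson process with \(Y_\lambda=Y\), and let \(h(s)=P(s+Y_{\lambda-t}\le k)\) for \(0\le t\le\lambda\).
With \(b_y=y\nu_y/\lambda\), we have \(\sum_yb_y=1\) and
\[\partial_th(s)=\sum_yb_y\,\frac{h(s)-h(s+y)}{y}.\]
Consider an infinite sequence \(a\) with entries in \(\{y:\nu_y>0\}\).
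Let \(s_i\), \(K_i\), and \(f_i\) be the sum, the distribution function, and the density that belong to \((a_1,\ldots,a_i)\). Put
\[\Phi_a(t)=\sum_{i\ge0}(K_i(t)-K_{i+1}(t))\,h(s_i).\]
Since \(h(s)=0\) for \(s>k\), there are only finitely many different functions \(\Phi_a\).
We have \(\Phi_a(0+)=P(Y\le k)\) and \(\Phi_a(\lambda)=1-K_l(\lambda)\), where \(l\) is the first index with \(s_l>k\).
Lowering \(a_l\) until \(s_l=k+1\) does not increase the latter number.
So it suffices to show that \(\min_a\Phi_a(t)\) is nonincreasing in \(t\).

Fix \(y\) with \(\nu_y>0\). Let \(a^{i,y}\) be obtained from \(a\) by inserting \(y\) after the first \(i\) entries, and let \(\hat f_i=f_{(a_1,\ldots,a_i,y)}\). By (\ref{transfer}),
\[
\Phi_{a^{i,y}}-\Phi_a=y\hat f_ih(s_i)+\sum_{j\ge i}a_{j+1}\bigl(\hat f_{j+1}h(s_j+y)-f_{j+1}h(s_j)\bigr).
\]
Appending \(y\) and \(a_{j+1}\) in the two possible orders in (\ref{transfer}) gives
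\[y\hat f_j-a_{j+1}f_{j+1}=(y-a_{j+1})\hat f_{j+1}.\]
Let \(R_i=f_i/(y\hat f_i)\), so that \(R_0=0\). The last two identities give
\begin{align*}
&\sum_i(R_{i+1}-R_i)(\Phi_{a^{i,y}}-\Phi_a)\\
&\qquad=\sum_j\Bigl((f_{j+1}-f_j)h(s_j)+a_{j+1}f_{j+1}\frac{h(s_j+y)-h(s_j)}{y}\Bigr).
\end{align*}
The average of the right-hand side with weights \(b_y\) is \(-\Phi_a'(t)\).

Differentiating (\ref{transfer}) gives \(R_i=1/y+(\log\hat f_i)'\).
By log-concavity, \(\hat f_{i+1}(t)/\hat f_i(t)=E\hat f_i(t-a_{i+1}\zeta_1)/\hat f_i(t)\) is nondecreasing in \(t\).
Hence \(R_{i+1}\ge R_i\).
It follows that \(\Phi_a'(t)\le0\) whenever \(a\) attains the minimum at \(t\). This proves the lemma.
\qed

\begin{prop}\label{propcp}
For every integer \(k\), \(P(Y\le k)\ge\min\{\Psi_\lambda(k),e^{-2}\}\).
\end{prop}
Proof)
We may assume \(k\ge0\). Suppose that \(a\) has sum \(k+1\), has an entry \(b\ge2\), and satisfies \(P(\Sigma_a>\lambda)<e^{-2}\).
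Let \(a'\) be obtained by replacing this entry with the two entries \(b-1\) and 1.
We claim that \(P(\Sigma_{a'}>\lambda)\le P(\Sigma_a>\lambda)\).
Repeating this step leads to \((1,\ldots,1)\), for which the probability is \(\Psi_\lambda(k)\). So the claim and Lemma~\ref{lemchain} imply the proposition.

For all real \(t\) we have \(P(b\zeta_1>t+b)\ge e^{-1}P(b\zeta_1>t)\).
With Gr\"unbaum's inequality this gives \(P(\Sigma_a>k+1+b)\ge e^{-2}\).
Hence \(\lambda>k+1+b=E\Sigma_u\), where \(u=(a,b-1,1)\).
By size-biasing,
\[tf_u(t)=\sum_iu_if_{(u,u_i)}(t)\le E\Sigma_u\cdot\max f_u .\]
So the mode of \(f_u\) is at most its mean, and \(f_u'(\lambda)\le0\).
By (\ref{transfer}), \(K_{a'}=K_u+bf_u\) and \(K_a=K_u+bf_u+(b-1)f_u'\). The claim follows.
\qed

\medskip
We need a uniform gap when jumps larger than 1 are not negligible. Let
\[m_j=\min\{j^2/\lambda,\ j/\sqrt\lambda\},\qquad\omega=\sum_{j\ge2}\nu_jm_j .\]
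\begin{lemma}\label{lemgap}
For all \(\alpha,\omega_0>0\) there is \(c_1=c_1(\alpha,\omega_0)>0\) such that, if \(\alpha\le\Psi_\lambda(k)\le0.13\) and \(\omega\ge\omega_0\), then
\(P(Y\le k)\ge\Psi_\lambda(k)+c_1\).
\end{lemma}
Proof)
Constants in this proof may depend on \(\alpha\).
By (\ref{P3}) and Chebyshev's inequality, \(\lambda\ge2\) and \(\sqrt\lambda/5\le\lambda-k\le C\sqrt\lambda\). Hence \(k+1\ge c\lambda\).

Let \(\tau>0\) be small, \(s=\tau/(1+\omega)\), and \(\Lambda=(1-s)\lambda\).
For \(0\le t\le1\), let \(Y^{(t)}\) be compound Poisson with parameters \(st\nu_j\) for \(j\ge2\), and with the first parameter chosen so that its mean is \(s\lambda\).
Then \(Y^{(0)}\) is Poisson, and \(Y\) is the sum of \(Y^{(1)}\) and an independent compound Poisson variable with mean \(\Lambda\).
Applying Proposition~\ref{propcp} to that variable, we get
\begin{equation}\label{twoparts}
P(Y\le k)\ge E\min\{\Psi_\Lambda(k-Y^{(1)}),e^{-2}\},\qquad\Psi_\lambda(k)=E\Psi_\Lambda(k-Y^{(0)}).
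\end{equation}

Let \(\bar Y_t=(Y^{(t)}-s\lambda)/\sqrt\lambda\). Since \(e^{-y}-1+y\le\min\{y^2,y\}\) for \(y\ge0\),
\begin{equation}\label{expmom}
E\exp(-\bar Y_t/\sqrt\tau)\le\exp\bigl(s(1+\omega)/\tau\bigr)=e .
\end{equation}
As \(E\bar Y_t=0\), this gives \(E|\bar Y_t|\le C\sqrt\tau\). Next,
\begin{align*}
&\frac{d}{dt}E\Psi_\Lambda(k-Y^{(t)})=s\sum_{j\ge2}\nu_j\,Eg_j(k-Y^{(t)}),\quad\text{where}\\
&g_j(i)=\sum_{l=0}^{j-1}\bigl(\psi_\Lambda(i)-\psi_\Lambda(i-l)\bigr).
\end{align*}
By (\ref{P1}), \(|g_j(i)|\le Cm_j\) for all \(i\).
By Markov's inequality, with probability \(1-O(\sqrt\tau)\) we have both \(Y^{(t)}\le k\) and \(|\bar Y_t|\le1/10\).
On this event \(i=k-Y^{(t)}\) satisfies \(i\ge0\) and \(\sqrt\lambda/10\le\Lambda-i\le C\sqrt\lambda\).
Then \(\psi_\Lambda(i)\ge c/\sqrt\lambda\) and \(\psi_\Lambda(i-l)\le\psi_\Lambda(i)e^{-cl/\sqrt\lambda}\), so \(g_j(i)\ge cm_j\) for \(j\ge2\).
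For small \(\tau\) we conclude that
\[E\Psi_\Lambda(k-Y^{(1)})\ge\Psi_\lambda(k)+c\tau\omega/(1+\omega).\]

It remains to bound the loss caused by the minimum in (\ref{twoparts}).
If \(\bar Y_1\ge-10^{-3}\) and \(\tau\) is small, then (\ref{P1}) gives
\[\Psi_\Lambda(k-Y^{(1)})\le\Psi_\lambda(k)+2(10^{-3}+E|\bar Y_0|)<e^{-2}.\]
By (\ref{expmom}), the loss is therefore at most \(\exp(1-10^{-3}/\sqrt\tau)=o(\tau)\).
Choosing \(\tau\) small in terms of \(\alpha\) and \(\omega_0\) proves the lemma.
\qed

\section{The minimum of lower tail probabilities}\label{secmain}
We return to the setting of Section~\ref{secgf}. Let \(Y\) be compound Poisson with the parameters in Lemma~\ref{lemF}.

\begin{lemma}\label{lemcomp}
Let \(k\ge0\), \(0<\gamma<1\), and \(k'=k-3\lfloor\gamma\sqrt\lambda\rfloor\). Then \(\Psi_\lambda(k')\ge\Psi_\lambda(k)-3\gamma\),
\[|Q(k)-\Psi_\lambda(k)|\le C\eps,\quad\text{and}\quad P(N\le k)\ge P(Y\le k')-C\eps/\gamma^2 .\]
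\end{lemma}
Proof)
The first inequality follows from (\ref{P1}).
Two laws with entire generating functions \(f\) and \(g\) have distribution functions that differ by at most
\(\frac1{2\pi}\int_{-\pi}^\pi|f(z)-g(z)||1-z|^{-1}dt\), where \(z=e^{\ii t}\).
By (\ref{logZ}), \(|Z(z)-e^{\lambda(z-1)}|\le C\eps\lambda t^2e^{-c\lambda t^2}\). This gives the second inequality.

By (\ref{logF}), \(|F(z)-Ez^Y|\le C\eps\lambda t^2\), since both functions have modulus at most 1.
Let \(l=\lfloor\gamma\sqrt\lambda\rfloor+1\), and let \(U\) be an independent sum of three independent uniform variables on \(\{0,\ldots,l-1\}\).
The distribution functions of \(N+U\) and \(Y+U\) differ by at most
\[C\eps\lambda\int_0^\pi t\min\{1,(lt)^{-3}\}\,dt\le C\eps/\gamma^2 .\]
Since \(0\le U\le k-k'\), the third inequality follows.
\qed

\begin{theorem}[main theorem]\label{main}
There are absolute constants \(\eps_0,C>0\) with the following property.
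Let \(X_v\), \(v\in V\), be \(\{0,1\}\)-valued random variables with a strong dependency graph that has a \((d,\delta)\)-partition with \(d^6\delta\le\eps_0\).
Then for every integer \(k\ge0\),\\
1. \(P(N\le k)\ge\min\{Q(k),1/8\}\).\\
2. If \(Q(k)\le1/8\), then \(P(N\le k)=Q(k)\) if and only if \(\Delta=0\).\\
3. If \(Q(k)\le1/8\), then \(P(N\le k)\le Q(k)\exp\bigl(C\Delta(1-k/\lambda)^2\bigr)\).\\
In particular, if \(Q(k)\le1/8\), then \(Q(k)\) is the minimum of \(P(N\le k)\) over all families with the given graph and marginals.
\end{theorem}
Proof)
If \(\Delta=0\), then \(F=Z\) and all parts hold. Assume \(\Delta>0\).
If \(\Psi_\lambda(k)>0.13\), then Proposition~\ref{propcp} and Lemma~\ref{lemcomp} with \(\gamma=10^{-3}\) show that both \(P(N\le k)\) and \(Q(k)\) exceed \(1/8\).
If \(k=0\), then \(P(N\le k)/Q(k)=e^{H(0)}\), and Theorem~\ref{thH} applies.
So assume \(k\ge1\) and \(\Psi_\lambda(k)\le0.13\). Then (\ref{P3}) holds.

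Let \(\mu(u)=uZ'(u)/Z(u)\).
By (\ref{logZ}) and Cauchy's estimates, \((\log Z)''=O(\eps\lambda)\) on the unit disc and \(\mu'=\lambda(1+O(\eps))\) on \([0,1]\).
Also \(\mu(0)=0\) and \(\mu(1)=\lambda\). Define \(\theta\in(0,1)\) by \(\mu(\theta)=k\), and put
\[r=1-\theta,\qquad x=r\sqrt\lambda,\qquad\eta=H(\theta)>0,\qquad A=Z(\theta)\theta^{-k}.\]
Then \(\lambda\theta\asymp k\), \(\lambda r\asymp\lambda-k\), and \(c\le x\le\sqrt\lambda\).
By Theorem~\ref{thH}, \(\eta\le C\Delta(1-k/\lambda)^2\). It therefore suffices to prove
\begin{equation}\label{goal}
Q(k)<P(N\le k)\le e^{C\eta}Q(k).
\end{equation}

Markov's inequality gives \(Q(k)\le A\) and \(P(N\le k)\le e^\eta A\).
Integrating \((\mu(u)-k)/u\) gives
\begin{equation}\label{convex}
Z(u)u^{-k}\ge A\exp\bigl(\lambda(u-\theta)^2/4\bigr),\qquad0<u\le1 .
\end{equation}
In particular \(A\le1\). On the circle \(z=\theta e^{\ii t}\), \(|t|\le\pi\), put \(s=t\sqrt k\). Taylor's formula at \(\theta\) gives
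\begin{equation}\label{phi}
\varphi(t):=\frac{Z(z)z^{-k}}{A}=\exp\bigl(k(e^{\ii t}-1-\ii t)+O(\eps s^2)\bigr),\qquad|\varphi(t)|\le e^{-cs^2}.
\end{equation}
We also have
\begin{equation}\label{near}
|1-z|\ge r,\qquad\Bigl|\frac r{1-z}-1\Bigr|\le\frac{|z-\theta|}r\le\frac{C|s|}x .
\end{equation}
By Cauchy's formula,
\begin{align}
Q(k)&=\frac A{2\pi}\int_{-\pi}^\pi\frac{\varphi(t)}{1-z}\,dt
=\frac A{r\sqrt k}\bigl(\sqrt k\,\psi_k(k)+O(\eps+1/x)\bigr),\label{Qsaddle}\\
P(N\le k)-Q(k)&=\frac A{2\pi}\int_{-\pi}^\pi\varphi(t)\,\frac{e^{H(z)}-1}{1-z}\,dt .\label{cauchy}
\end{align}
We distinguish four cases. The absolute constants \(C_0\), \(x_0\), \(\eta_0\), and \(\eps_0\) are chosen in this order, the first two large and the last two small.

\medskip\noindent
{\it Case 1: \(x\ge x_0\) and \(\eta>C_0x\).}
For \(0<u\le1\), let \(\bar N(u)\) and \(\sigma(u)\) be the mean and the standard deviation of the law \(u^iP(N=i)/F(u)\).
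Since \(\log F=\log Z+H\), Theorem~\ref{thH} gives, for \(u<1\),
\[\sigma(u)^2\le Cu\bigl(\lambda+H(u)/(1-u)^2\bigr).\]
The function \(\bar N+2\sigma\) tends to 0 as \(u\to0\), because \(F(0)>0\), and it exceeds \(k\) at \(u=1\).
Choose \(u\in(0,1)\) with \(\bar N(u)+2\sigma(u)=k\).
By Chebyshev's inequality,
\[P(N\le k)\ge\tfrac34F(u)u^{-k+4\sigma(u)}.\]
Let \(y=\sqrt\lambda|u-\theta|\). Using (\ref{convex}) and \(\sqrt u\log(1/u)\le1-u\), we get
\[
\log\frac{P(N\le k)}A\ge H(u)+\frac{y^2}4-C\bigl(1+x+y+\sqrt{H(u)}\bigr)\ge\frac{H(u)}2+\frac{y^2}8-Cx .
\]
By part 3 of Theorem~\ref{thH}, either \(y\ge cx\) or \(H(u)\ge\eta/2\).
So the last expression is positive when \(C_0\) and \(x_0\) are large, and \(P(N\le k)>A\ge Q(k)\).
By (\ref{Qsaddle}), \(A\le CxQ(k)\). Hence \(P(N\le k)\le Cxe^\eta Q(k)\), which gives the upper bound in (\ref{goal}).

\medskip\noindent
{\it Case 2: \(x\ge x_0\) and \(\eta\le C_0x\).}
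Constants here may depend on \(C_0\), but not on \(x_0\).
Let \(b=\theta H'(\theta)\le0\) and \(g=H(z)-\eta\). Theorem~\ref{thH} and (\ref{near}) give
\[
|b|\le\frac{C\eta\theta}r\le C\sqrt{k\theta},\qquad
g=\ii bt+O\Bigl(\frac{s^2}x\Bigr),\qquad
|g|\le\frac{C\eta(1+s^2)}x .
\]
Since \((e^{H(z)}-1)/(e^\eta-1)=e^g+(e^g-1)/(e^\eta-1)\), it follows that
\[
\frac{e^{H(z)}-1}{e^\eta-1}\cdot\frac r{1-z}=e^{\ii bt}+O\Bigl(\frac{1+s^2}x\,e^{Cs^2/x}\Bigr).
\]
Let \(b'=\lceil b\rceil\). Then
\[|b-b'|/\sqrt k\le\min\{k^{-1/2},C\sqrt\theta\}\le C\lambda^{-1/4}\le Cx^{-1/2}.\]
We replace \(b\) with \(b'\) and insert (\ref{phi}) into (\ref{cauchy}). For large \(x_0\) this gives
\[
P(N\le k)-Q(k)=\frac{A(e^\eta-1)}{r\sqrt k}\bigl(\sqrt k\,\psi_k(k-b')+O(\eps+x^{-1/2})\bigr).
\]
By (\ref{P1}) and (\ref{P2}), \(c\le\sqrt k\,\psi_k(k-b')\le1\).
Comparing with (\ref{Qsaddle}), we obtain \(P(N\le k)/Q(k)-1\asymp e^\eta-1\). This proves (\ref{goal}).

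\medskip
From now on \(x<x_0\), and constants may depend on \(x_0\).
Then \(r\asymp\lambda^{-1/2}\) and \(k\asymp\lambda\).
Summing (\ref{P2}) over the nonnegative integers in \([k-\sqrt\lambda,k]\) gives \(\Psi_\lambda(k)\ge2\alpha\) for a constant \(\alpha>0\).
By Lemma~\ref{lemcomp}, \(Q(k)\ge\alpha\).

\medskip\noindent
{\it Case 3: \(x<x_0\) and \(\eta\le\eta_0\).}
On the circle we have \(\lambda|1-z|^2\le C(1+s^2)\). By (\ref{logZ}) and Theorem~\ref{thH},
\[
e^{H(z)}-1=\frac{e^{\lambda(z-1)}}{Z(z)}(1-z)^2D(z)+O\bigl(\eta(\eta+\eps)(1+s^2)^2e^{C(\eta+\eps)s^2}\bigr).
\]
Since \(A\le1\) and \(r\sqrt k\ge c\), (\ref{cauchy}) becomes
\begin{equation}\label{linear}
P(N\le k)-Q(k)=\sum_{i=0}^kD_i\,\psi_\lambda(k-i)\Bigl(1-\frac{k-i}\lambda\Bigr)+O(\eta(\eta+\eps)).
\end{equation}
Every term of the sum is nonnegative, and its last factor is at least \(1/(5\sqrt\lambda)\).
We have \(\theta\le e^{-r/2}(1-r/2)\), so part 1 of Theorem~\ref{thH} gives
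\[r^2\sum_{i\le8/r}D_i\ge r^2D(\theta)-e^{-4}r^2D(1-r/2)\ge\eta/4 .\]
If \(k\ge8/r\), then by (\ref{P2}) the terms with \(i\le8/r\) contribute at least \(c\eta\) to (\ref{linear}).
If \(k<8/r\), then \(\lambda\le C\). In that case the term \(i=0\) alone is at least \(c\eta\), because \(D_0\ge H(0)/2\ge\eta/2\).
Thus (\ref{linear}) is positive when \(\eta_0\) and \(\eps_0\) are small.
Using \(|H(z)|\le C\eta(1+s^2)\) directly in (\ref{cauchy}) gives \(P(N\le k)-Q(k)\le C\eta\).
As \(Q(k)\ge\alpha\), this proves (\ref{goal}).

\medskip\noindent
{\it Case 4: \(x<x_0\) and \(\eta>\eta_0\).}
By (\ref{logZ}) and (\ref{logF}),
\[\eta=\sum_{j\ge2}\nu_j(\theta^j-1+jr)+O(\eps)\le C\omega+C\eps .\]
Hence \(\omega\ge\omega_0\) for a constant \(\omega_0>0\).
Take \(c_1=c_1(\alpha,\omega_0)\) from Lemma~\ref{lemgap}, and let \(\gamma=\min\{\alpha,c_1\}/6\).
The integer \(k'\) of Lemma~\ref{lemcomp} satisfies \(\alpha\le\Psi_\lambda(k')\le0.13\). Therefore
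\[
P(N\le k)\ge\Psi_\lambda(k')+c_1-C\eps/\gamma^2\ge Q(k)+c_1/2-C\eps/\gamma^2>Q(k)
\]
when \(\eps_0\) is small. The upper bound in (\ref{goal}) holds because \(Q(k)\ge\alpha\) and \(\eta>\eta_0\).

\medskip
This proves parts 1--3. The minimum is attained by Shearer's measure.
\qed

\section{Distributions of overlapping words}\label{secwords}
Consider a string of \(n\) i.i.d.~letters from a finite alphabet.
Let \(w_1,\ldots,w_h\) be distinct nonempty words of length at most \(m\), and let \(P(w_i)\) be the product of the probabilities of the letters of \(w_i\).
Let \(N\) be the total number of their occurrences, with overlapping occurrences counted.
Let \(\Delta\) be the expected number of unordered pairs of occurrences that share a position.
With \(j=k_1+\cdots+k_h\) and \(l=\sum_i|w_i|k_i\), put
\begin{equation}\label{Qwords}
Q(k)=1+\sum_{\substack{k_1,\ldots,k_h\ge0:\\ j>k,\ l\le n}}(-1)^{j-k}\binom{j-1}{k}\frac{(n-l+j)!}{(n-l)!}\prod_{i=1}^h\frac{P(w_i)^{k_i}}{k_i!}.
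\end{equation}
For nonoverlapping words, this is the distribution function of \(N\) given by Theorem 2.1 in \cite{takahashi}.
For words of equal length it reduces to (\ref{Qintro}).

\begin{theorem}\label{thwords}
There are absolute constants \(\delta_0,C>0\) such that the following hold for all \(n\) and all integers \(k\ge0\).\\
1. If \(m\sum_iP(w_i)\le\delta_0\), then \(P(N\le k)\ge\min\{Q(k),1/8\}\).\\
2. If in addition \(Q(k)\le1/8\), then
\[1\le\frac{P(N\le k)}{Q(k)}\le\exp\bigl(C\Delta(1-k/EN)^2\bigr),\]
and the ratio is 1 if and only if \(\Delta=0\).\\
3. Fix \(m\) and \(0<\beta\le\delta_0/m\), and suppose that (\ref{Qintro}) is at most \(1/8\).
Then (\ref{Qintro}) is the minimum of \(P(N\le k)\) over all finite alphabets, all letter probabilities, and all sets of words of length \(m\) with total probability \(\beta\).
\end{theorem}
Proof)
The case \(EN=0\) is trivial.
Let \(V\) consist of the pairs \((t,i)\) with \(1\le t\le n-|w_i|+1\), and let \(X_{(t,i)}\) indicate that \(w_i\) starts at position \(t\).
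Join two vertices if their intervals intersect. This is a strong dependency graph.

Contracting each interval to one position shows that there are \((n-l+j)!/((n-l)!\prod_ik_i!)\) edgeless sets with \(k_i\) vertices of type \(i\) for each \(i\).
For \(j\ge1\), the coefficient of \(z^k\) in \((z-1)^j/(1-z)\) is \((-1)^{j-k}\binom{j-1}k\).
Hence (\ref{Qwords}) is the function \(Q\) of Section~\ref{secgf}.

Grouping the vertices by the value of \(\lceil t/m\rceil\) gives a \((3,m\sum_iP(w_i))\)-partition.
Parts 1 and 2 follow from Theorem~\ref{main} with \(\delta_0=\min\{3^{-6}\eps_0,1/e\}\).

For part 3, the maximum of \(q(1-q)^{m-1}\) on \([0,1]\) is at least \(1/(em)\), so some \(q\) satisfies \(q(1-q)^{m-1}=\beta\).
For binary letters with \(P(1)=q\), the nonoverlapping word \(10^{m-1}\) attains (\ref{Qintro}).
\qed

\begin{example}
1.~Let the letters be uniform on \(a\ge2\) symbols, and let \(w\) have length \(m\) with \(ma^{-m}\le\delta_0\).
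Suppose that no proper prefix of \(w\) longer than \(b\) is also a suffix. Then \(\Delta\le2a^{b-m}\lambda\), where \(\lambda=EN\).
If \(k=\lambda-x\sqrt\lambda\) and \(Q(k)\le1/8\), then (\ref{Qintro}) is correct up to a factor between 1 and \(\exp(Ca^{b-m}x^2)\), whatever the sample size.\\
2.~The level \(1/8\) cannot be replaced with \(0.29\), however small \(\delta_0\) is.
Take the binary words \(01\) and \(10\), so that \(N+1\) is the total number of runs.
Let \(P(1)=5/(4n)\) and \(n\to\infty\). Then \(m\sum_iP(w_i)\to0\) and \(EN\to5/2\), while
\[P(N\le1)\to e^{-5/4}=0.2865\ldots,\qquad Q(1)\to\tfrac72e^{-5/2}=0.2872\ldots.\]
\end{example}

\begin{remark}
The example places the supremum of the admissible levels between \(1/8\) and \(0.287\).
We have not determined it, and we have not computed numerical values of \(\eps_0\), \(\delta_0\), and \(C\).
We do not know whether a comparison of this kind holds throughout the region where Shearer's measure exists.
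\end{remark}

{\small
\begin{thebibliography}{99}
\bibitem{Alon}
N.~Alon. A parallel algorithmic version of the local lemma. {\em Random Structures Algorithms}, 2:367--378, 1991.

\bibitem{AGG}
R.~Arratia, L.~Goldstein, and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. {\em Ann.~Probab.}, 17:9--25, 1989.

\bibitem{BCL}
A.~D. Barbour, L.~H.~Y. Chen, and W.-L. Loh. Compound Poisson approximation for nonnegative random variables via Stein's method. {\em Ann.~Probab.}, 20:1843--1866, 1992.

\bibitem{CMRW}
N.~Chandgotia, B.~Marcus, J.~Richey, and C.~Wu. Shifts of finite type obtained by forbidding a single pattern. arXiv:2409.09024, 2024.

\bibitem{FayFeuer}
M.~P. Fay and E.~J. Feuer. Confidence intervals for directly standardized rates: a method based on the gamma distribution. {\em Stat.~Med.}, 16:791--801, 1997.

\bibitem{Fu94}
J.~C. Fu and M.~V. Koutras. Distribution theory of runs: a Markov chain approach. {\em J.~Amer.~Statist.~Assoc.}, 89:1050--1058, 1994.

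\bibitem{Gaffke}
N.~Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. {\em Math.~Methods Statist.}, 14:451--467, 2005.

\bibitem{Guibas}
L.~J. Guibas and A.~M. Odlyzko. String overlaps, pattern matching, and nontransitive games. {\em J.~Combin.~Theory Ser.~A}, 30:183--208, 1981.

\bibitem{Heinrich}
L.~Heinrich. A method for the derivation of limit theorems for sums of \(m\)-dependent random variables. {\em Z.~Wahrsch.~Verw.~Gebiete}, 60:501--515, 1982.

\bibitem{Temmel}
C.~Hofer-Temmel. Shearer's point process, the hard-sphere model and a continuum Lov\'asz local lemma. arXiv:1312.0850, 2013.

\bibitem{Janson}
S.~Janson. New versions of Suen's correlation inequality. {\em Random Structures Algorithms}, 13:467--483, 1998.

\bibitem{LWYZZ}
H.~Liu, C.~Wang, Y.~Yin, Y.~Zhang, and C.~Zhou. A counting and sampling Lov\'asz local lemma. arXiv:2608.08616, 2026.

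\bibitem{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. {\em Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{Nuel}
G.~Nuel and J.-G. Dumas. Sparse approaches for the exact distribution of patterns in long state sequences generated by a Markov source. arXiv:1006.3246, 2010.

\bibitem{Regnier}
M.~R\'egnier and W.~Szpankowski. On pattern frequency occurrences in a Markovian sequence. {\em Algorithmica}, 22:631--649, 1998.

\bibitem{Reinert}
G.~Reinert and S.~Schbath. Compound Poisson and Poisson process approximations for occurrences of multiple words in Markov chains. {\em J.~Comput.~Biol.}, 5:223--253, 1998.

\bibitem{ScottSokal}
A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. {\em J.~Stat.~Phys.}, 118:1151--1261, 2005.

\bibitem{Shearer}
J.~B. Shearer. On a problem of Spencer. {\em Combinatorica}, 5:241--245, 1985.

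\bibitem{takahashi}
H.~Takahashi. Universal parameterized family of distributions of runs. arXiv:2302.14356, 2023.

\bibitem{VT}
N.~Vlassis and P.~S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026. (Cited from memory, for attribution only.)
\end{thebibliography}
}
\end{document}
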